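# Worst-Case Guarantees for Semidefinite Approaches to Multi-level Vertical Orderings

Claude

*Autonomous unpublished manuscript*

We determine how far the semidefinite programming (SDP) relaxation of the *multi-level vertical ordering (MLVO)* problem can be from the optimum. Chimani and Hungerländer compared this relaxation with a strengthened quadratic program. We compare it with the problem itself. Consider a level graph of width $\omega$ in the wide alignment scheme, with SDP value $\sigma$ per edge. We round the SDP solution to a drawing whose expected non-verticality per edge is $O(\omega^{4/3}\sigma^{1/3}+\omega)$. The quadratic program, in contrast, can have value at most 2 when the optimum is $\Omega(\omega^2)$.

In the narrow alignment scheme the basic SDP alone gives no such guarantee. Together with a linear program it gives $O(\omega^{10/7}\sigma^{2/7})$, where $\sigma\ge1$ bounds the values of both relaxations.

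For non-proper level graphs of every sufficiently large width, both guarantees are tight up to constant factors, even after adding triangle inequalities and Lovász–Schrijver cuts. On these graphs no polynomial-time lower bound has an asymptotically better guarantee, unless P = NP. We also correct the earlier comparison theorem, which needs a parity term when applied to arbitrary node sets.

*Key words:* Quadratic ordering problem, semidefinite relaxation, integrality gap, randomized rounding, hardness of approximation.

## 1. Introduction

This paper asks what the semidefinite relaxation of *Multi-level Vertical Ordering* (MLVO) tells us about the optimum. The nodes of a graph are distributed over levels, and each level has to be ordered so that the sum of the squared horizontal edge lengths is small. Chimani and Hungerländer [8, 9] proposed this objective as an alternative to crossing minimization. Building on SDP models for quadratic ordering problems [5, 13], they gave a basic relaxation (SDP₁) and a strengthening (SDP₂). Their main theoretical result [8, Theorem 5] states that (SDP₁) dominates a quadratic program (QP) with degree and complete-bipartite constraints. The distance to the optimum was assessed experimentally, and we know of no earlier worst-case guarantee for it.

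The closest rounding results concern a single ordering. Blum et al. [4] combined spreading constraints with random projection for bandwidth and for squared edge lengths. MLVO has an additional difficulty: ranks are compared *across* levels, so all levels must be spread over the columns in nearly the same way. This relates it to discrepancy problems. Bhattiprolu et al. [3] studied SDP rounding for low-discrepancy and rainbow-colorable hypergraphs, and Charikar et al. [6] obtained tight hardness for discrepancy by amplifying a constant gap.

Throughout, $G=(V,E)$ has levels $V_1,\dots,V_p$ and width $\omega:=\max_i|V_i|$. The edge set is non-empty, and every edge joins two different levels. The graph is *proper* if these levels are always consecutive. **All objective values are divided by $|E|$.** The optimum $v_*$ therefore lies between $0$ and $\omega^2$.

Let $s_1$ be the value of (SDP₁). Our main result (Theorem 4) is that, in the wide alignment scheme,

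$$s_1\ \le\ v_*\ \le\ 52\,\omega^{4/3}s_1^{1/3}+7\omega . \tag{1}$$

For the narrow scheme we use an additional linear program with value $v_{\rm LP}$ and obtain (Theorem 5)

$$v_*=O\big(\omega^{10/7}\max\{1,s_1,v_{\rm LP}\}^{2/7}\big). \tag{2}$$

Both bounds are algorithmic, hold for proper and non-proper graphs, and are independent of the number of levels. Theorem 8 gives matching integrality gaps and matching NP-hardness on non-proper graphs of large width. Thus, in the wide scheme and in this worst-case sense, (SDP₁) is as strong as *every* polynomial-time relaxation up to a constant factor, unless P = NP.

Section 2 fixes the models and Section 3 revisits the comparison with the QP. Section 4 contains the rounding and Section 5 the lower bounds.

## 2. Verticality and Basic Models

The *columns* are the $\omega$ numbers $-(\omega-1)/2,\dots,(\omega-1)/2$. Level $i$ uses the set $I_i$ of $|V_i|$ consecutive columns that leaves $\lfloor(\omega-|V_i|)/2\rfloor$ columns free on the left. Let $c_i$ be the midpoint of $I_i$. A *drawing* $X$ maps each $V_i$ bijectively to $I_i$. An edge $uv$ has *length* $|X(u)-X(v)|$, and the *cost* of $X$ is the average squared length.

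This is the *narrow* alignment scheme. In the *wide* scheme, each level is first filled up to $\omega$ nodes with isolated dummy nodes.

**Quadratic Program.** The relaxation (cDM) of [8] has variables $x_{uv}=1-x_{vu}\in[0,1]$ for nodes on a common level, subject to $0\le x_{uv}+x_{vw}-x_{uw}\le1$. It sets $X(u)=\min I_i+\sum_{w\ne u}x_{wu}$ for $u\in V_i$, requires $d_{uv}\ge|X(u)-X(v)|$ on edges, and minimizes the average of $d_{uv}^2$.

Let $N\subseteq V_i$ and $N'\subseteq V_j$ be completely joined, with sizes $\beta$ and $\gamma$. Their *complete-bipartite constraint* is

$$\sum_{u\in N,\,v\in N'}d_{uv}^2\ \ge\ \frac{\beta\gamma(\beta^2+\gamma^2-2)}{12}+\begin{cases}0&\text{if }\beta-\gamma\text{ is even},\\ \beta\gamma/4&\text{otherwise.}\end{cases} \tag{3}$$

The *degree constraints* are the case $\beta=1$. We write $v_{\rm QP}$ for the value of (cDM) with all constraints (3).

**Linear Program.** For the narrow scheme we adapt the metric labeling relaxation of Chekuri et al. [7]. Each $u\in V_i$ receives a probability distribution $\mu_u$ on $I_i$, with $\sum_{u\in V_i}\mu_u(x)=1$ for all $x\in I_i$. Each edge $uv$ receives a joint distribution with marginals $\mu_u,\mu_v$ and pays the expected squared difference under it. The minimum average payment is $v_{\rm LP}\le v_*$.

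## 3. Semidefinite Relaxation

We write (SDP₁) in vector form. Its matrix $Z$ is the Gram matrix of a unit vector $y_0$ and unit vectors $y_{uv}=-y_{vu}$ for distinct nodes on a common level. The 3-cycle equations say that $\|y_{uv}+y_{vw}+y_{wu}\|=1$, or equivalently

$$\langle y_{vu},y_{wu}\rangle+\langle y_{uv},y_{wv}\rangle+\langle y_{uw},y_{vw}\rangle=1. \tag{4}$$

The objective is the average of $\|a_u-a_v\|^2$ over the edges, where

$$a_u:=c_iy_0+\frac12\sum_{w\in V_i\setminus\{u\}}y_{wu}\qquad(u\in V_i).$$

The relaxation (SDP₂), with value $s_2$, adds triangle inequalities and Lovász–Schrijver cuts. We only use that each added constraint is linear in $Z$, is valid for all drawings, and involves at most three levels. In particular, $s_1\le s_2\le v_*$.

Our upper bounds rest on the fact that (4) already implies spreading constraints similar to those imposed in [4].

**Lemma 1.** *In a feasible solution of (SDP₁), every set $N\subseteq V_i$ of $n$ nodes and every vector $z$ satisfy*
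$$\sum_{u\in N}\|a_u-z\|^2\ge n(n^2-1)/12.$$
*Hence a ball of radius $r$ contains $a_u$ for at most $1+2\sqrt3\,r$ nodes of one level.*

*Proof.* Put $r_u:=\frac12\sum_{w\in N\setminus\{u\}}y_{wu}$ for $u\in N$. Summing (4) over the triples in $N$ gives
$$\sum_{u\in N}\|r_u\|^2=\frac14\Big(n(n-1)+2\binom n3\Big)=\frac{n(n^2-1)}{12}.$$
Again by (4),
$$\langle a_v-a_u,y_{uv}\rangle=1+\frac12\sum_{w\in V_i\setminus\{u,v\}}\big(1-\langle y_{uw},y_{vw}\rangle\big).$$
The summands are non-negative, and restricting the sum to $w\in N$ yields $\langle r_v-r_u,y_{uv}\rangle$. Therefore
$$\sum_{u\in N}\langle a_u-z,r_u\rangle=\frac12\sum_{\{u,v\}\subseteq N}\langle a_v-a_u,y_{uv}\rangle\ \ge\ \frac12\sum_{\{u,v\}\subseteq N}\langle r_v-r_u,y_{uv}\rangle=\sum_{u\in N}\|r_u\|^2 .$$
Cauchy–Schwarz gives the first claim. For $n$ vectors in a ball of radius $r$, it implies $n^2\le12r^2+1$. □

The computation behind [8, Theorem 5] treats the two node sets in (3) as entire levels. For arbitrary sets the statement has to be modified, as follows.

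**Theorem 2.** *(a) Every feasible solution of (SDP₁) satisfies (3) with $d_{uv}=\|a_u-a_v\|$ once the term $\beta\gamma/4$ is omitted. Moreover, $v_{\rm QP}\le\min\{s_1+\frac14,\,2s_1\}$.*

*(b) There is an instance with $v_{\rm QP}=s_1+\frac14=2s_1$.*

*(c) For infinitely many $\omega$ there is a graph with two levels of size $\omega$ such that $v_{\rm QP}\le2$ and $s_1=\Omega(\omega^2)$.*

*Proof.* (a) Let $z,z'$ be the centroids of the vectors of $N,N'$. The left hand side of (3) equals
$$\gamma\sum_{u\in N}\|a_u-z\|^2+\beta\sum_{v\in N'}\|a_v-z'\|^2+\beta\gamma\|z-z'\|^2,$$
so Lemma 1 gives the first claim. The values $x_{uv}=(1+\langle y_0,y_{uv}\rangle)/2$ satisfy the ordering constraints of (cDM) and give $X(u)=\langle y_0,a_u\rangle$. Both $d_{uv}^2=\|a_u-a_v\|^2+\frac14$ and $d_{uv}^2=2\|a_u-a_v\|^2$ are then feasible. For the second choice, note that $\beta^2+\gamma^2\ge5$ when $\beta-\gamma$ is odd.

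(b) Take levels $\{u,u',u''\}$ and $\{v,v',w\}$, and edges $uv,uv'$. For orthonormal $y_0,e_1,e_2,e_3$ set
$$y_{vv'}=e_1,\quad y_{wv}=y_{wv'}=e_2,\quad y_{u'u}=\tfrac{e_2+\sqrt3e_3}2,\quad y_{u''u}=\tfrac{e_2-\sqrt3e_3}2,\quad y_{u'u''}=\tfrac{e_1+\sqrt3e_3}2 .$$
Both 3-cycle equations hold. We have $a_u=e_2/2$ and $a_v,a_{v'}=(e_2\mp e_1)/2$, so $s_1\le\frac14$. The degree constraint at $u$ gives $v_{\rm QP}\ge\frac12$, and (a) forces equality.

(c) Take a cubic bipartite graph whose second largest adjacency eigenvalue is at most $2\sqrt2$. Infinitely many exist [15]. As $\beta,\gamma\le3$, the choice $x_{uv}=\frac12$, $d_{uv}^2=2$ is feasible for the QP. The Laplacian eigenvalue bound (cf. [14]) and Lemma 1 give $3\omega s_1\ge(3-2\sqrt2)\,\omega(\omega^2-1)/6$. □

## 4. Rounding

Sorting by a random projection keeps neighbors close, but it may distribute different levels very differently. We therefore wind the projections randomly around a circle. Applying a function after a projection is a known rounding technique [10], and the uniform phase below is as in random Fourier features [16].

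Fix a feasible solution of (SDP₁) and a parameter $\lambda>0$. Choose independently:

- two standard Gaussian vectors $\zeta_1,\zeta_2$;
- two continuous functions $W_1,W_2:\mathbb R\to\mathbb R$ with $W_j(0)=0$, linear between consecutive integers, whose slopes are independent and uniform in $[-1,1]$;
- a uniform phase $\theta_0\in[0,2)$.

The *angle* of node $u$ is
$$\theta_u:=\theta_0+W_1(\lambda\langle\zeta_1,a_u\rangle)+W_2(\lambda\langle\zeta_2,a_u\rangle).$$
Modulo 2, each angle is uniform and independent of $(\zeta_1,\zeta_2,W_1,W_2)$. An increment $W_j(x)-W_j(x')$ has mean zero and variance at most $(x-x')^2/3$. Thus

$$\mathbb E(\theta_u-\theta_v)^2\le\tfrac23\lambda^2\|a_u-a_v\|^2. \tag{5}$$

Given continuous 2-periodic functions $R_u$, we obtain a drawing $X$ by sorting each level by the *targets* $R_u(\theta_u)$, breaking ties by index. For distinct $u,w\in V_i$, let $p_{wu}(\theta)$ be the probability that $w$ would precede $u$ if $u$ had angle $\theta$ and $w$ had a uniform angle. We say that the targets have *bias* at most $B$ if
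$$\Big|\min I_i+\sum_{w\in V_i\setminus\{u\}}p_{wu}(\theta)-R_u(\theta)\Big|\le B\qquad\text{for all }i,\ u\in V_i,\ \theta .$$
We write $\|\cdot\|_2$ for the root mean square of a random variable.

**Lemma 3.** *If the bias is at most $B$, then every node $u$ satisfies*
$$\|X(u)-R_u(\theta_u)\|_2\le B+\sqrt{\omega(1+17/\lambda)}.$$

*Proof.* Let $u\in V_i$. For $w\in V_i\setminus\{u\}$ put $\xi_w:=\mathbf 1[w\text{ precedes }u]-p_{wu}(\theta_u)$, so that $|\xi_w|\le1$. It suffices to show $\mathbb E(\sum_w\xi_w)^2\le\omega(1+17/\lambda)$.

Fix $w\neq w'$ and condition on $\zeta_1,\zeta_2$. Suppose that, for some $j$, the projections $\lambda\langle\zeta_j,a_w\rangle$ and $\lambda\langle\zeta_j,a_{w'}\rangle$ differ by at least 3. Then two intervals between consecutive integers lie between them. One of these does not contain the projection of $u$ in its interior. It separates one of the two nodes, say $w$, from both $u$ and $w'$.

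The slope of $W_j$ on this interval does not occur in $\theta_{w'}-\theta_u$, and it occurs in $\theta_w-\theta_u$ with coefficient $\pm1$. Hence, modulo 2, the angle $\theta_w$ is uniform given $\theta_u$ and $\theta_{w'}$. The conditional expectation of $\xi_w\xi_{w'}$ is therefore zero.

For each $j$ independently, the projections differ by less than 3 with probability at most $L/\|a_w-a_{w'}\|$, where $L:=3\sqrt{2/\pi}/\lambda$. So
$$\mathbb E\,\xi_w\xi_{w'}\le\min\{1,\ L^2/\|a_w-a_{w'}\|^2\},$$
where the right hand side is read as 1 for $w=w'$. By Lemma 1, the sum of these bounds over $w'$ is at most
$$\int_0^1\#\{w'\in V_i:\|a_w-a_{w'}\|\le L/\sqrt x\}\,dx\ \le\ 1+4\sqrt3\,L\ \le\ 1+17/\lambda .$$
Summing over $w$ completes the proof. □

We will always take $\lambda\le102$, so only $O(\omega)$ slopes are needed in expectation. The rounding thus takes expected polynomial time. As usual, we disregard the arbitrarily small numerical errors in sampling and in solving the SDP.

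**Wide Alignment Scheme.** Let $f(\theta)$ be the distance from $\theta$ to $2\mathbb Z$. This function is 1-Lipschitz and maps a uniform angle to a uniform point of $[0,1]$.

**Theorem 4.** *In the wide scheme, an optimal solution of (SDP₁) can be rounded to a drawing of expected cost at most $52\,\omega^{4/3}s_1^{1/3}+7\omega$. In particular, (1) holds.*

*Proof.* Take $R_u(\theta):=(\omega-1)(f(\theta)-\frac12)$ for all nodes. Then $p_{wu}=f$, and the bias is zero. Split $X(u)-X(v)$ into the difference of the targets and the two deviations from them. By (5) and Lemma 3,
$$\mathbb E(X(u)-X(v))^2\le2\omega^2\lambda^2\|a_u-a_v\|^2+6\omega+102\,\omega/\lambda .$$
Average over the edges and take $\lambda:=\min\{102,\ 3(\omega s_1)^{-1/3}\}$. The first term becomes at most $18\,\omega^{4/3}s_1^{1/3}$, and the last is at most $\omega+34\,\omega^{4/3}s_1^{1/3}$. □

**Narrow Alignment Scheme.** Here (SDP₁) alone is insufficient. Take large odd numbers $\omega,n$ with $\omega/\sqrt3+1\le n\le2\omega/3$. Join each node of a level of size $\omega$ to a partner, each partner lying on its own level of size $n$. A constant fraction of the edges must have length $\Omega(\omega)$, so $v_*=\Omega(\omega^2)$.

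Any distribution on the orderings of a level yields vectors satisfying (4), namely the random signs $y_{uv}$ viewed in $L^2$. On the large level, the uniform distribution gives $\|a_u\|^2=(\omega^2-1)/12$. A partner obtains the same norm by mixing a central and an extreme position. We may apply a separate linear isometry to each level, so $s_1=0$.

The linear program supplies the missing information.

**Theorem 5.** *In the narrow scheme, let $\sigma:=\max\{1,s_1,v_{\rm LP}\}$. Optimal solutions of (SDP₁) and of the linear program can be rounded to a drawing of expected cost $O(\omega^{10/7}\sigma^{2/7})$. In particular, (2) holds.*

*Proof.* For $u\in V_i$, let $q_u:[0,1]\to I_i$ be the quantile function of $\mu_u$, and put $Q_u:=q_u\circ f$. For a parameter $\tau\in(0,1]$ we use the smoothed targets
$$R_u(\theta):=\frac1\tau\int_0^\tau Q_u(\theta+r)\,dr .$$

We first bound the bias. Let $x=R_u(\theta)$. Since $q_w$ is monotone and $f$ is 1-Lipschitz,
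$$\mu_w((-\infty,x))-\tau\ \le\ p_{wu}(\theta)\ \le\ \mu_w((-\infty,x])+\tau .$$
Summed over all $w\in V_i$, the two measures count the columns of $I_i$ that are less than $x$, respectively at most $x$. Both counts lie in $[x-\min I_i,\ x-\min I_i+1]$. Omitting $w=u$ lowers them by at most 1. Hence the bias is at most $1+\tau\omega$.

Next consider an edge $uv$. The monotone coupling of two distributions on the line minimizes the expected squared difference, and smoothing contracts $\|\cdot\|_2$. So $\mathbb E(R_u(\theta_u)-R_v(\theta_u))^2$ is at most the payment of $uv$ in the linear program.

Furthermore, $|R_v'|\le\omega/\tau$ almost everywhere. The mean of $|R_v'|$ is at most $\omega$, as $Q_v$ has variation at most $2\omega$ per period. Thus the mean of $(R_v')^2$ is at most $\omega^2/\tau$. Since $\theta_u$ modulo 2 is uniform and independent of $\theta_v-\theta_u$, inequality (5) gives
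$$\mathbb E(R_v(\theta_u)-R_v(\theta_v))^2\le\lambda^2\omega^2\|a_u-a_v\|^2/\tau .$$

Together with Lemma 3, the expected cost is
$$O\big(\sigma+\lambda^2\omega^2\sigma/\tau+\tau^2\omega^2+\omega+\omega/\lambda\big).$$
Take $\tau:=(\sigma/\omega^2)^{1/7}$ and $\lambda:=1/(\tau^2\omega)$. As $1\le\sigma\le\omega^2$, every term is at most $\tau^2\omega^2=\omega^{10/7}\sigma^{2/7}$. □

## 5. Matching Lower Bounds

A *formula* is a CNF formula with three distinct variables per clause. We call it *far* if every assignment violates at least a tenth of its clauses. We use two known results.

- **(H)** It is NP-hard to distinguish satisfiable formulas from far ones (Håstad [12]).
- **(GS)** For every $r\ge3$ there are a far formula and a linear functional $\tilde{\mathbb E}$ on the real functions of degree at most $2r$ in its Boolean variables, with the following properties: $\tilde{\mathbb E}1=1$; $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le r$; and $\tilde{\mathbb E}$ vanishes on the indicator of the violation of each clause (Grigoriev [11], Schoenebeck [17]).

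We turn a formula into a system of triples, then into a system of large sets, and finally into a level graph.

**Triples.** The first step is a long-code construction [2], analyzed by an eigenvalue argument as in [1]. Let $U$ be the set of all functions from assignments to $\mathbb Z_3$ that depend only on the variables of some clause. For each clause, list all ordered triples of functions of its variables that take three distinct values on each of its seven satisfying assignments. There are $27\cdot6^7$ triples per clause. Let $\mathcal C$ be the resulting multiset, and put $\varepsilon:=1/(270\cdot6^7)$.

**Lemma 6.** *If the formula is far, then for every $A:U\to\{0,1\}$, at least an $\varepsilon$-fraction of the triples $C\in\mathcal C$ have $\sum_{z\in C}A(z)\ne1$.*

*Proof.* Call a clause good if all its triples have sum 1. It suffices to show that the good clauses can be satisfied simultaneously.

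Consider the functions $z$ of the variables of a good clause. The value of $z$ at the violating assignment can be changed freely within a triple, so it does not affect $A(z)$. We may thus view $A$ as a function on $\mathbb Z_3^7$.

Let $M$ be the averaging operator that independently replaces each coordinate by one of the two other values. Averaging over the triples with a given first member yields $A+2MA=1$. The eigenvalue of $M$ on Fourier degree $j$ is $(-1/2)^j$. Hence $A$ has mean $1/3$ and is a sum of functions of single coordinates. Two non-constant summands would produce at least three values. So $A(z)=\mathbf 1[z(\alpha)=c]$ for some $c\in\mathbb Z_3$ and some satisfying assignment $\alpha$ of the clause.

The constant functions belong to all clauses, so $c$ is the same for all good clauses. For a variable $x$ of the clause, $A(c+x)=1$ holds exactly if $\alpha$ sets $x$ to 0. The assignments of the good clauses therefore agree on common variables. □

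**Tokens and Tests.** As in [6], we now turn a constant gap into a square-root discrepancy. In our setting the sets must also have pairwise distinct colors when the formula is satisfiable.

Let $k$ be a multiple of 6, and write $[k]=\{1,\dots,k\}$. A *token* is a pair $t=(z,\pi)$, where $z\in U$ and $\pi:\mathbb Z_3\to[k]$ is injective. Its *color* under an assignment $\alpha$ is $\pi(z(\alpha))$.

A *test* is specified by injections $\pi_1,\dots,\pi_{k/3}$ whose images partition $[k]$, and by triples $C_1,\dots,C_{k/3}\in\mathcal C$. It consists of the $k$ tokens
$$S=\{(z,\pi_j):z\in C_j,\ j\in[k/3]\}.$$
If $\alpha$ satisfies the clauses from which these triples come, the tokens of $S$ take each color exactly once. We keep one test for each choice of the data. A random test is uniform among these, and a random token is a uniform member of a random test.

**Lemma 7.** *There are absolute constants $\eta>0$ and $k_0$ such that, for every far formula, every multiple $k\ge k_0$ of 6, and every function $h$ from tokens to $[0,1]$,*
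$$\mathbb E_t\,h(t)(1-h(t))+\frac1k\,\mathbb E_S\Big(\sum_{t\in S}h(t)-\frac k2\Big)^2\ \ge\ \eta . \tag{6}$$

*Proof.* Otherwise there is a sequence of examples in which $k\to\infty$ and the left hand side tends to zero. The notation $o(1)$ refers to this sequence.

Put $N(C,\pi):=\sum_{z\in C}h(z,\pi)$ and $F(\pi):=\mathbb E_CN(C,\pi)$. The triples of a random test are independent, so the second term of (6) equals
$$\frac13\,\mathbb E(N-F)^2+\frac1k\,\mathbb E\Big(\sum_jF(\pi_j)-\frac k2\Big)^2 . \tag{7}$$
Both summands are $o(1)$. In particular, $\mathbb EF=\frac32+o(1)$.

Round $h$ to the nearest value in $\{0,1\}$, and let $N'$ be the corresponding integer sum. Since $\min\{h,1-h\}^2\le h(1-h)$, we have $\mathbb E(N'-F)^2=o(1)$. So $F$ is within $o(1)$ of its nearest integer in mean square. If that integer is 1 or 2 for some $\pi$, apply Lemma 6 to the rounded function $h(\cdot,\pi)$ or to its complement. This gives $\mathbb E_C(N'-F)^2\ge\varepsilon/4$, so such $\pi$ have probability $o(1)$. Consequently there is a function $H(\pi)\in\{-1,1\}$ with
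$$\mathbb E\big(F-\tfrac32-\tfrac32H\big)^2=o(1),\qquad\mathbb EH=o(1).$$

Now condition on the $k/6$ sets of six colors used by the pairs $(\pi_{2j-1},\pi_{2j})$. The pairs become independent, each uniform over 720 arrangements. By (7), the expected conditional variance of $F(\pi_1)+F(\pi_2)$ is $o(1)$. The same then holds for $H(\pi_1)+H(\pi_2)$. Call a set of six colors *stable* if the latter sum is equal for all its arrangements. On an unstable set the variance is at least an absolute constant. Hence a random set of six colors is stable with probability $1-o(1)$.

Four independent injections have disjoint images with probability $1-O(1/k)$. Thus the event
$$H(\pi_1)=H(\pi_2)=1,\qquad H(\pi_3)=H(\pi_4)=-1$$
has probability $1/16+o(1)$. Fix an outcome of this event in which all six-element subsets of the twelve colors involved are stable.

On these twelve colors, stability shows that $H$ depends only on the image of its argument. For distinct colors $a,b$ and a pair $P$ of other colors, consider
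$$\Delta(a,b):=H(P\cup\{a\})-H(P\cup\{b\}).$$
By stability, disjoint pairs $P$ give the same value. Any two pairs among ten colors are both disjoint from some third pair, so $\Delta(a,b)$ does not depend on $P$.

Exchange the colors of $\pi_1$ for those of $\pi_3$, one at a time. Some step exchanges colors $a,b$ with $\Delta(a,b)=2$. In the same way, $\pi_2$ and $\pi_4$ yield $a',b'$ with $\Delta(a',b')=2$. For any fifth color $c$ we obtain $H(\{a,a',c\})-H(\{b,b',c\})=4$, a contradiction. □

**Level Graphs.** We can now match both guarantees of Section 4. Define
$$\Phi(\sigma):=\begin{cases}\omega^{4/3}\sigma^{1/3}+\omega&\text{in the wide scheme, for }0\le\sigma\le\omega^2,\\ \omega^{10/7}\sigma^{2/7}&\text{in the narrow scheme, for }1\le\sigma\le\omega^2.\end{cases}$$

**Theorem 8.** *There are absolute constants $c,K>0$ such that the following holds in either scheme, for every fixed $\omega\ge K$ and every $\sigma$ in the stated range.*

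*(a) If $c\,\Phi(\sigma)>\sigma$, it is NP-hard to distinguish non-proper level graphs of width $\omega$ with $v_*\le\sigma$ from those with $v_*\ge c\,\Phi(\sigma)$.*

*(b) There is a non-proper level graph of width $\omega$ with $s_1,s_2,v_{\rm LP}\le\sigma$ and $v_*\ge c\,\Phi(\sigma)$.*

*Proof.* Both constructions have one level of $\omega$ nodes for each test. They also use *hubs*. Each hub lies on its own level with $\omega-1$ isolated nodes, so it can take any column. For fixed $\omega$, the graphs can be built from the formula in polynomial time. We take $K$ sufficiently large.

*Wide construction.* Put $b:=\max\{1,\lfloor(\sigma\omega)^{1/3}/K\rfloor\}$, and let $k$ be the largest multiple of 6 with $kb\le\omega$. Then $k>K-6$, $kb\ge\omega/2$ and $\omega-kb<6b$.

The level of test $S$ has *block nodes* $(S,t,i)$ for $t\in S$ and $i\in[b]$, and $\omega-kb$ isolated nodes. Each token has a hub $t$ and hubs $(t,i,j)$ for $i\in[b]$, $j\in[k]$. We join $(S,t,i)$ to hub $t$ by a *coarse* edge, and to the $k$ hubs $(t,i,j)$ by *fine* edges.

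An assignment defines a *canonical drawing*. Split the first $kb$ columns into $k$ intervals of $b$ columns, one per color. Put $(S,t,i)$ and the hubs $(t,i,j)$ into the $i$-th column of the interval of the color of $t$. Put hub $t$ into the first column of that interval. This is valid on each test level whose clauses are satisfied. There, fine edges have length 0 and coarse edges have length at most $b-1$. The squares of these bounds have average
$$(b-1)^2/(k+1)\le2b(b-1)^2/\omega\le\sigma .$$

Now let the formula be far, and let $X$ be any drawing. Write its cost as $\rho^2\omega^2/k$ with $\rho\ge0$. The mean squared length is at most $2\rho^2\omega^2/k$ on fine edges and at most $2\rho^2\omega^2$ on coarse edges.

Put $\delta:=\eta/8$, and let $\varphi(x)$ be $\frac12+x/(\delta\omega)$ truncated to $[0,1]$. Let $h(t)$ be the average of $\varphi\circ X$ over the $kb$ hubs $(t,i,j)$. The sum of $\varphi$ over all columns is $\omega/2$. Its sum over the block nodes of a test is thus within $3b$ of $kb/2$. If $\ell_S$ is the mean length of the fine edges at $S$, it follows that
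$$\Big|\sum_{t\in S}h(t)-\frac k2\Big|\le3+\frac{k\,\ell_S}{\delta\omega}.$$
So the second term of (6) is at most $18/k+4\rho^2/\delta^2$.

For the first term, take a uniform block node $u=(S,t,i)$ and uniform $i',j$. The walk from $u$ through $t$ and $(S,t,i')$ to $(t,i',j)$ uses two coarse edges and one fine edge, each uniform in its class. Its expected length is at most $5\rho\omega$, so $\mathbb E|h(t)-\varphi(X(u))|\le5\rho/\delta$. Also, $\varphi(X(u))\notin\{0,1\}$ has probability at most $(\delta\omega+1)/(kb)\le2\delta+1/k$. As $x(1-x)$ is 1-Lipschitz on $[0,1]$, Lemma 7 gives
$$\eta\le2\delta+19/k+5\rho/\delta+4\rho^2/\delta^2 .$$
For large $K$, this bounds $\rho$ below by a positive absolute constant. The cost is at least $\rho^2\omega b=\Omega(\Phi(\sigma))$.

*Narrow construction.* Put $g:=\max\{1,\lfloor\sqrt\sigma/K\rfloor\}$, $n:=\lfloor(\omega/g)^{3/7}\rfloor$ and $b:=ng$. Let $k$ be the largest multiple of 6 with $kb\le\omega/2$. Then $k>K^{4/7}/2-6$ and $kb\ge\omega/4$.

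We add one *wall* level of $\omega-kb$ nodes. It leaves $kb/2$ *outer* columns on each side, all of absolute value greater than $\omega/4$. The level of test $S$ contains a copy of each wall node, joined to the original. It also contains, for each $t\in S$ and $i\in[n]$, a group of $g$ nodes. Each node of this group is joined to the hubs $(t,i-1)$ and $(t,i)$.

In the canonical drawing, the wall has a fixed order and the copies share the columns of their originals. The outer columns form $k$ intervals of $b$ columns, one per color. The groups of $t$ fill the interval of its color in order. Hub $(t,0)$ takes the first column of that interval, and hub $(t,i)$ takes the $ig$-th for $i\ge1$. If the clauses of a test are satisfied, its edges have squared length at most $g^2\le\sigma$.

Now let the formula be far, and let $X$ have cost $\rho^2\omega^2$ with $\rho\ge0$. All test levels have the same number of edges, which is at most $2\omega$. Let $D_S$ be the root mean square length of the edges at $S$, so that $\mathbb E D_S^2=\rho^2\omega^2$. For every $(4/\omega)$-Lipschitz function $\psi$,
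$$\Big|\,g\sum_{t\in S}\sum_{i=1}^n\psi(X(t,i))-\sum_{x\text{ outer}}\psi(x)\Big|\le8D_S . \tag{8}$$
To see this, sum $\psi$ over the test level. Then replace each wall copy by its original and each node of the $i$-th group of $t$ by hub $(t,i)$.

Let $\varphi(x)$ be $\frac12+4x/\omega$ truncated to $[0,1]$, and put $h(t):=\frac1n\sum_{i=1}^n\varphi(X(t,i))$. By (8) with $\psi=\varphi$, the second term of (6) is at most $64\rho^2\omega^2/(kb^2)\le256\rho^2\omega/b$.

Let $m(t)$ count the $i\in[n]$ with $|X(t,i)|<\omega/8$, and put $J(t):=\sum_{i=1}^n(X(t,i)-X(t,i-1))^2$. Applying (8) to $\psi(x)=\max\{0,1-4|x|/\omega\}$ gives $g\sum_{t\in S}m(t)\le16D_S$. Consecutive hubs of $t\in S$ have $g$ common neighbors on the level of $S$, so $g\sum_{t\in S}J(t)\le4\omega D_S^2$. As $gk\ge\omega/(4n)$, we obtain
$$\mathbb E\,m\le64n\rho,\qquad\mathbb E\,J\le16n\rho^2\omega^2 .$$

The values $\varphi(X(t,i))$ for $i\in[n]$ differ by at most $(4/\omega)\sqrt{(2m(t)+1)J(t)}$. Indeed, if a step between consecutive hubs jumps over $(-\omega/8,\omega/8)$, this expression is at least 1. Otherwise at most $2m(t)$ steps change $\varphi$, and Cauchy–Schwarz applies. Unless $m(t)=n$, one of these values is 0 or 1. Hence
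$$h(1-h)\le(4/\omega)\sqrt{(2m+1)J}+m/n .$$
Lemma 7 and Cauchy–Schwarz now yield
$$\eta\le16\sqrt{128n^2\rho^3+n\rho^2}+64\rho+256\rho^2\omega/b .$$
Write $\rho=\kappa(g/\omega)^{2/7}$. By the choice of $n$, the right hand side is at most $16\sqrt{128\kappa^3+\kappa^2}+64\kappa+512\kappa^2$. So $\kappa$ is bounded below by a positive absolute constant, and the cost is $\kappa^2\omega^{10/7}g^{4/7}=\Omega(\Phi(\sigma))$.

Together with (H), the two constructions prove (a).

*Fractional solutions.* For (b) we pass (GS) through the reduction, in the manner of [18]. Take the far formula given by (GS) for $r=3k$. Its graph has $v_*\ge c\,\Phi(\sigma)$. Extend the canonical drawing to all assignments by giving a test level a fixed order whenever one of its clauses is violated. Isolated nodes fill the free columns in a fixed order. The order of each level is then a function of at most $k$ variables.

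On the functions of any $3k$ or fewer variables, $\tilde{\mathbb E}$ is a true expectation, because indicators of partial assignments are their own squares. The underlying distribution satisfies every clause on these variables.

Let $y$ be the vector of $\pm1$ ordering variables of the canonical drawing, and set
$$Z:=\tilde{\mathbb E}\,\binom1y\binom1y^{\!\top}.$$
The entries of $y$ have degree at most $k$, so $Z\succeq0$. Every other constraint of (SDP₂) involves at most three levels, and therefore holds as an average over actual drawings. For the same reason, the local distributions of $X(u)$ and of $(X(u),X(v))$ are feasible for the linear program. In both solutions each edge pays an average of squared lengths in canonical drawings that satisfy the clauses of its test. Thus $s_1\le s_2\le\sigma$ and $v_{\rm LP}\le\sigma$. □

Unless P = NP, part (a) shows that every polynomial-time computable lower bound on $v_*$ is at most $\sigma$ on some instance with $v_*\ge c\,\Phi(\sigma)$. Otherwise it would separate the two cases. The case $\sigma=0$ also excludes any finite approximation ratio for $v_*$ itself. It is therefore natural to add 1 to the cost of every edge, which for proper graphs gives the squared Euclidean length.

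**Corollary 9.** *For level graphs of sufficiently large width $\omega$, not necessarily proper, $1+v_*$ can be approximated in expected polynomial time with expected ratio $O(\omega^{4/3})$ in the wide scheme and $O(\omega^{10/7})$ in the narrow scheme. For some absolute constant $c'>0$, the respective ratios $c'\omega^{4/3}$ and $c'\omega^{10/7}$ are NP-hard to achieve.*

*Proof.* The upper bounds follow from Theorems 4 and 5, since $s_1,v_{\rm LP}\le v_*$. The hardness is Theorem 8(a) with $\sigma=1$. □

## 6. Conclusion

We have bounded the optimum of MLVO in terms of its relaxations. In the wide scheme, the 3-cycle equations and semidefiniteness already give the best worst-case guarantee available in polynomial time, up to a constant factor and unless P = NP. In the narrow scheme the same holds after adding one linear program, for relaxation values of at least 1 per edge.

Our hard instances have many levels, isolated nodes, and edges that skip levels. We leave open whether better guarantees hold for proper graphs or for a bounded number of levels, and what the right bound is in the narrow scheme for values below 1.
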